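\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Norm}{\mathcal N}
\newcommand{\mis}{\mathcal I}
\newcommand{\Learn}{\mathcal L}
\newcommand{\opt}{\theta_\circ}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Bagged Posteriors as Priors:\\ Sequential Learning and the Mismatch Index}
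\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian posterior can serve as the prior for the next batch of data with no loss of information.
Bagging the posterior (``BayesBag'') guards against overconfidence under misspecification, but its theory concerns a single dataset.
We ask what happens when each bagged posterior becomes the prior for the next of a sequence of i.i.d.\ batches of size $N$.
For smooth models with a compact parameter space, a smooth positive prior, and a moment condition, we give an answer in terms of the population value $\mis$ of the mismatch index of Huggins and Miller.
If $\mis>1/(2N-1)$, learning stops: for every fixed bootstrap size, the time-averaged posterior variance almost surely stays bounded away from zero.
In a correctly specified regular model, consistency has positive probability, but given consistency the posterior mean is asymptotically only as precise as if each batch had contained $2-1/N$ observations.
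Consistency is possible at every batch size if and only if the central condition of learning theory holds.
In the limit of large batches followed by many batches, a principal direction with positive mismatch index retains an effective number of batches equal to the reciprocal of that index.
These results show that the average over bootstrap datasets should be postponed until after the last update.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data often arrive in batches, and a Bayesian analysis of a new batch can start from the posterior reported for the earlier ones.
The result is the same as that of a pooled analysis, so the earlier data need not be available.
When the model is wrong, however, the reported posterior may be overconfident, and an analyst may prefer to inherit a more robust summary.

One candidate is the \emph{bagged posterior}, the average of the posteriors computed from bootstrap resamples of the data \citep{Waddell2002,Douady2003,Buhlmann2014}.
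\citet{HM2019} showed that its credible intervals are asymptotically conservative when the resamples are as large as the dataset.
They also introduced a \emph{mismatch index}, which compares the bagged and standard posterior variances and is positive when the standard posterior is overconfident.
Since BayesBag accepts any prior and returns a probability distribution, it can be chained.
Given densities $p_\theta$, a prior $\Pi_0$, and batches $X_t=(X_{t1},\dots,X_{tN})$, define
\begin{equation}\label{eq:update}
\Pi_t(d\theta)=\frac1{N^M}\sum_{x^*}
\frac{\prod_{m=1}^M p_\theta(x^*_m)\,\Pi_{t-1}(d\theta)}{\int\prod_{m=1}^M p_{\theta'}(x^*_m)\,\Pi_{t-1}(d\theta')},
\qquad t=1,2,\dots,
\end{equation}
where $x^*$ runs over the $N^M$ ordered resamples of size $M$ from $X_t$.
We call this procedure \emph{sequential BayesBag}.

Later work has treated model selection and reproducibility \citep{HM2023,HM2024}, finite-sample stability \citep{Soloff2024}, and bagged martingale posteriors \citep{Wang2026}.
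In each case one dataset is bagged once.
It has been noted that calibrated posteriors generally fail to be coherent in the sense of \citet{Bissiri2016}; see \citet{Frazier2023}.
We know of no analysis of \eqref{eq:update}, or of what its incoherence costs.

One might expect the cost to be a constant factor, since bagging a correct model once with $M=N$ only doubles the posterior variance.
We show that it is far larger.
In smooth models on a compact parameter space, any positive mismatch index makes sequential BayesBag inconsistent once the batches are large enough.
When such a model is regular and correct and the procedure does converge, a batch is eventually worth fewer than two observations, however many it contains.

\paragraph*{Overview}
Section~\ref{sec:motivation} explains the mechanism.
Section~\ref{sec:theory} states the assumptions and results.
We first let the batch size grow, which yields an explicit recursion and identifies the reciprocal of the mismatch index as a memory length (Theorem~\ref{thm:large}).
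Our main result (Theorem~\ref{thm:main}) fixes $N$ and $M$ and lets the number of batches grow.
Apart from boundary cases, it determines when consistency has positive probability, and it gives the limiting shape of $\Pi_t$ and the sampling distribution of its mean on that event.
Section~\ref{sec:examples} includes two settings in which consistency has probability one; we do not prove this in general.
Section~\ref{sec:discussion} discusses related work and practical consequences.
All proofs are in Appendix~\ref{app:proofs}.

\section{Motivation}\label{sec:motivation}

Conditioning on a batch shrinks the prior, and averaging over resamples spreads it out again.
When the prior is already concentrated, these two effects are of the same order.

\begin{example}[Gaussian location model]\label{ex:gauss}
Take the model $\Norm(\theta,1)$, a Gaussian prior with variance $v$, and a batch with empirical variance $\hat\rho$.
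Each resample yields a posterior with variance $(1-k)v$ whose mean gives weight $k=Mv/(1+Mv)$ to the resample average.
The bagged posterior therefore has variance
\[
(1-k)v+k^2\hat\rho/M=\{1+(\hat\rho-1)k-\hat\rho k^2\}\,v .
\]
If $\hat\rho>1$, the update \emph{increases} the variance whenever $v<(\hat\rho-1)/M$.
If $\hat\rho=1$, as the model predicts, the first-order decrease cancels.
\end{example}

The bagged posterior in Example~\ref{ex:gauss} is not Gaussian, so the calculation cannot simply be iterated.
A second observation applies to general models.
If $\Pi_{t-1}$ is close to a point mass at $\opt$, the denominator in \eqref{eq:update} is close to $\prod_m p_{\opt}(x^*_m)$.
The sum over resamples then factorizes:
\begin{equation}\label{eq:arith}
\frac{d\Pi_t}{d\Pi_{t-1}}(\theta)\approx\bigg\{\frac1N\sum_{i=1}^N\frac{p_\theta(X_{ti})}{p_{\opt}(X_{ti})}\bigg\}^M .
\end{equation}
Bayes' rule uses a power of the geometric mean of these likelihood ratios, whereas \eqref{eq:arith} uses their arithmetic mean.
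If $p_{\opt}$ is the true density, the arithmetic mean tends to one for \emph{every} $\theta$ as $N$ grows.
The evidence against a false parameter then comes only from the fluctuations of that mean.

\section{Theory of sequential BayesBag}\label{sec:theory}

\subsection{Background}

The observations $X_{ti}$ are i.i.d.\ copies of $X\sim P_\circ$, where $P_\circ$ need not belong to the model.
Write $\ell_\theta=\log p_\theta$, and let $|\cdot|$ denote the Euclidean or operator norm.

\begin{assumption}\label{ass}
The parameter space $\Theta\subset\R^D$ is compact and convex, and:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the densities are positive, and $\ell_\theta(x)$ is twice continuously differentiable in $\theta$;
\item $b(x)=1+\sup_\theta|\nabla\ell_\theta(x)|+\sup_\theta|\nabla^2\ell_\theta(x)|$ satisfies $\E\,b(X)^4<\infty$;
\item there is an interior point $\opt$ with $\E\{\ell_\theta(X)-\ell_{\opt}(X)\}<0$ for all $\theta\ne\opt$, and the matrices $J=-\E\nabla^2\ell_{\opt}(X)$ and $I=\cov\nabla\ell_{\opt}(X)$ are positive definite;
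\item $\Pi_0$ has a positive, twice continuously differentiable density on $\Theta$.
\end{enumerate}
\end{assumption}

For a linear function $w^\top\theta$, the model-based variance is $\sigma^2=w^\top J^{-1}w$ and the sandwich variance is $s^2=w^\top J^{-1}IJ^{-1}w$.
The index of \citet{HM2019} estimates $2N/M_{\rm opt}-1$, where $M_{\rm opt}=(1+\sigma^2/s^2)N$.
Its population value is thus $(s^2-\sigma^2)/(s^2+\sigma^2)$.

After a linear reparametrization, $J=\Id$ and $I=\diag(\rho_1,\dots,\rho_D)$.
We call these \emph{principal coordinates}.
The index of the $d$th principal coordinate, and the largest index over all linear functions, are
\[
\mis_d=\frac{\rho_d-1}{\rho_d+1},\qquad \mis=\max_d\mis_d .
\]

\subsection{Large batches}

We begin with the simpler limit, in which $N\to\infty$ for each fixed $t$.
Here we allow batch $t$ its own deterministic bootstrap size $M_t$, with $M_t/N\to c_t\in(0,\infty)$.
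Work in principal coordinates and put $\xi_t=N^{-1/2}\sum_i\nabla\ell_{\opt}(X_{ti})$.
In each coordinate, with the subscript $d$ suppressed, set $k_1=\nu_1=1$, $v_1=(1+\rho)/c_1$, $\mu_1=\xi_1$, and for $t\ge2$,
\begin{equation}\label{eq:recursion}
\begin{aligned}
k_t&=\frac{c_tv_{t-1}}{1+c_tv_{t-1}}, & v_t&=\frac{k_t+\rho k_t^2}{c_t},\\
\mu_t&=(1-k_t)\mu_{t-1}+k_t\xi_t,\qquad & \frac1{\nu_t}&=\frac{(1-k_t)^2}{\nu_{t-1}}+k_t^2 .
\end{aligned}
\end{equation}
By the central limit theorem, $\mu_t$ converges in distribution to $\Norm(0,\rho/\nu_t)$.
The average of $\xi_1,\dots,\xi_t$, which a pooled analysis would use, has variance $\rho/t$.
Thus $\nu_t$ is the \emph{effective number of batches}.

\begin{theorem}\label{thm:large}
Suppose Assumption~\ref{ass} holds, fix $t$, and let $\vartheta\sim\Pi_t$.
As $N\to\infty$, the total variation distance between the law of $N^{1/2}(\vartheta-\opt)$ given the data and $\bigotimes_d\Norm(\mu_{t,d},v_{t,d})$ tends to zero in probability.
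In each coordinate $d$, the limit has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $c_t=c$ for all $t$, then as $t\to\infty$,
\begin{align*}
cv_t&\sim\{(1-\rho)t\}^{-1}, & \nu_t&\sim(1-\rho^2)t &&\text{if }\mis_d<0,\\
cv_t&\sim(2t)^{-1/2}, & \nu_t&\sim(8t)^{1/2} &&\text{if }\mis_d=0,\\
cv_t&\to\rho-1, & \nu_t&\to1/\mis_d &&\text{if }\mis_d>0.
\end{align*}
\item Let $(c_t)$ be any sequence for which $v_t\to0$.
If $\mis_d=0$, then $\sum_t\nu_t^{-2}=\infty$.
If $\mis_d>0$, then $\liminf_t\nu_t\le\rho^2/(\rho-1)^2$.
\item If $c_t\le1$ for all $t$, then $v_t\ge\rho/\nu_t$ for all $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:large}.
Part~(a) gives the mismatch index an operational meaning.
In a direction with $\mis_d=0.2$, the center of the posterior becomes an exponentially weighted average that is worth five batches.
Correct models lie exactly at the critical point, where $t$ batches are worth about $(8t)^{1/2}$.
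By part~(b), no schedule of bootstrap sizes can raise this exponent while making the posterior concentrate.
By part~(c), credible intervals remain conservative in this limit when $M_t\le N$, so they are valid but too wide.

\subsection{Batches of fixed size}

We now fix $N,M\ge1$ and let $t\to\infty$.
In view of \eqref{eq:arith}, define
\[
\lambda_N(\theta)=\E\log\bigg\{\frac1N\sum_{i=1}^N\frac{p_\theta(X_{1i})}{p_{\opt}(X_{1i})}\bigg\},
\qquad \kappa=1-\frac1N,\qquad H=J-\kappa I .
\]
The function $\lambda_N$ and its gradient vanish at $\opt$.
Its Hessian there is $-H$, because the empirical covariance of $N$ scores has expectation $\kappa I$.
The matrix $H$ is positive definite exactly when $\kappa\max_d\rho_d<1$, that is, when
\[
\mis<\frac1{2N-1}.
\]
If the reverse strict inequality holds, then $\lambda_N$ takes positive values near $\opt$.
We call the batch size $N$ \emph{stable} if $\mis<1/(2N-1)$ and $\lambda_N(\theta)<0$ for all $\theta\ne\opt$.

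Let $m_t$ be the mean of $\Pi_t$ and $\sigma_t^2$ the trace of its covariance matrix.
Let $\Learn$ be the event that $\Pi_t$ converges weakly to the point mass at $\opt$.
We say that the procedure \emph{stalls at level $v$} if $\liminf_{T\to\infty}T^{-1}\sum_{t<T}\sigma_t^2\ge v$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and fix $N$ and $M$.
There is a constant $v>0$, not depending on the prior, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda_N(\theta)>0$ for some $\theta$, and in particular if $\mis>1/(2N-1)$, then almost surely the procedure stalls at level $v$.
\item If $N$ is stable, then $\Pr(\Learn)>0$, and almost surely outside $\Learn$ the procedure stalls at level $v$.
If $\Pi_0$ is replaced by its standard posterior given an independent pilot sample of size $n_0$ from $P_\circ$, then $\Pr(\Learn)\to1$ as $n_0\to\infty$.
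\item If $N$ is stable, then almost surely on $\Learn$,
\[
d_{\rm TV}\big(\Pi_t,\ \Norm(m_t,(tMH)^{-1})\big)\to0
\qquad\text{and}\qquad t\cov(\Pi_t)\to(MH)^{-1}.
\]
Moreover, conditionally on $\Learn$,
\begin{equation}\label{eq:clt}
(Nt)^{1/2}(m_t-\opt)\xrightarrow{\ \mathcal D\ }\Norm\big(0,\ (JI^{-1}J-\kappa^2I)^{-1}\big).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:lemmas}--\ref{app:clt}.
The only cases left out are those in which $\lambda_N\le0$ has a second zero or a singular Hessian at $\opt$.
Neither the threshold nor the limit in \eqref{eq:clt} involves $M$, so no choice of a fixed bootstrap size improves them.

The pooled maximum likelihood estimator satisfies \eqref{eq:clt} with $\kappa=0$, which gives the sandwich covariance.
Relative to it, the efficiency of $m_t$ in the $d$th principal direction is $1-\kappa^2\rho_d^2$.
This falls to zero as $\mis_d$ rises to $1/(2N-1)$.
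For $\rho_d<1$, it tends as $N\to\infty$ to the constant $1-\rho_d^2$ of Theorem~\ref{thm:large}(a).

\subsection{The central condition and correct models}

The \emph{central condition} for log loss with learning rate one \citep{vanErven2015} states that
\begin{equation}\label{eq:central}
\E\{p_\theta(X)/p_{\opt}(X)\}\le1\qquad\text{for all }\theta\in\Theta .
\end{equation}
It is familiar as a condition for fast learning rates.
It also characterizes when bagged posteriors can be chained.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:central} holds, then every $N$ is stable, so $\Pr(\Learn)>0$ for all $N$ and $M$.
If it fails, then for all sufficiently large $N$ and every $M$, the procedure almost surely stalls at a positive level.
\item Suppose $P_\circ$ has density $p_{\opt}$ and the usual identity $I=J$ holds.
Then $\Pr(\Learn)>0$ for all $N$ and $M$, and conditionally on $\Learn$,
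\[
\frac{M}{N}\,t\cov(\Pi_t)\to J^{-1}\ \text{ a.s.},\qquad
\Big\{\Big(2-\frac1N\Big)t\Big\}^{1/2}(m_t-\opt)\xrightarrow{\ \mathcal D\ }\Norm(0,J^{-1}).
\]
\end{enumerate}
\end{corollary}

With the default $M=N$, a correct model therefore has two possible outcomes.
Either the posterior never concentrates, or its width is eventually that of a standard posterior based on \emph{one observation per batch}.

\section{Examples}\label{sec:examples}

Very little misspecification is needed for Theorem~\ref{thm:main}(a) to apply.
Consider a Poisson model with mean restricted to a compact interval in $(0,\infty)$.
Suppose the counts have a finite fourth moment and their mean is interior to that interval.
Then $\rho$ is their variance-to-mean ratio, and the procedure stalls if $\rho>N/(N-1)$.
For batches of 100 counts, overdispersion of 2\% is enough.

When a batch contains at most two distinct values, a concavity argument is available, and in two basic models it rules out stalling in the stable case.

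\begin{proposition}\label{prop}
Suppose Assumption~\ref{ass} holds, and let $M$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item In the Bernoulli model with success probability $\theta\in\Theta\subset(0,1)$, $\Pr(\Learn)=1$ for every $N$.
\item In the Gaussian location model $\Norm(\theta,V)$ on $\R^D$ with $N=2$, $\Pr(\Learn)=1$ if $\mis<1/3$ and $\Pr(\Learn)=0$ if $\mis>1/3$.
The data need not be Gaussian.
\end{enumerate}
\end{proposition}

For coin flips, then, Corollary~\ref{cor}(b) holds without conditioning.

\section{Discussion}\label{sec:discussion}

\subsection{Related work}

\citet{HM2019} interpret the bagged posterior as a Jeffrey update, and successive Jeffrey updates are known not to commute in general \citep{DiaconisZabell1982}.
The population posterior of \citet{McInerney2015} also averages posteriors over datasets from a stream, but it holds the prior fixed.

The map \eqref{eq:update} is one EM step for a mixing distribution \citep{Laird1978}, with each resample treated as a single observation.
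In this respect it resembles predictive recursion \citep{Newton2002}, whose fitted mixture converges, under conditions, to the best mixture in the model \citep{MartinTokdar2009}.
That theory relies on vanishing step sizes, which \eqref{eq:update} does not have.
The mixture view helps explain why positive mismatch matters: an excess of $I$ over $J$ is the signature of heterogeneity in the parameter \citep{Chesher1984}.

Our proofs borrow two ideas.
The first is to study a replicator equation through the growth rates of rare types, as is standard in stochastic population dynamics \citep{ChessonEllner1989,Schreiber2011}.
Indeed, \eqref{eq:update} has the form of the selection model of \citet{Levene1953}, with resamples as niches, and $M\lambda_N(\theta)$ is the rate at which $\theta$ invades $\opt$.
Here there is a continuum of types and these rates tend to zero near $\opt$, so we must also control the curvature of the log density.
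The second is to linearize a stochastic approximation, as in \citet{Fabian1968}.
The function $\lambda_N$ has the form of the importance-weighted bound of \citet{Burda2016}.

\subsection{Implications for practice}

The loss arises from averaging before the last update.
Suppose instead that each sequence of bootstrap batches is carried through all $t$ updates by Bayes' rule and the results are averaged at the end, as in online bagging \citep{OzaRussell2001}.
The likelihood approximation in Appendix~\ref{app:large} then gives $v_t=(1+\rho)/(ct)$ and $\nu_t=t$ for large batches.
An analysis intended for reuse should therefore report its individual bootstrap posteriors as well as their average.

\subsection{Limitations}

We treat the exact bootstrap average, not a Monte Carlo approximation to it, and we assume a compact parameter space.
The explicit limiting variance in Theorem~\ref{thm:large}(a) is an iterated limit; for fixed $N$ we prove only a positive lower bound on the time-averaged variance.
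Finally, we do not know whether $\Pr(\Learn)=1$ in every correctly specified model satisfying Assumption~\ref{ass}.

\appendix

\section{Proofs}\label{app:proofs}

Except in Appendix~\ref{app:prop}, we use principal coordinates with $\opt=0$.
We replace $\ell_\theta$ by $\ell_\theta-\ell_0$, which changes no posterior, and write $\psi$ for the score at $0$.
The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line.
By Assumption~\ref{ass}(iii) and compactness,
\begin{equation}\label{eq:quad}
\lambda_1(\theta)=\E\,\ell_\theta(X)\le-\gamma|\theta|^2\qquad(\theta\in\Theta).
\end{equation}
For $f\in C^2(\Theta)$, define the seminorm $\|f\|=\sup|\nabla f|+\sup|\nabla^2f|$, so that $|f(\theta)-f(\theta')|\le\|f\|\,|\theta-\theta'|$.
This seminormed space is separable.
By the uniform strong law, averages of i.i.d.\ elements with $\E\|f\|<\infty$ converge in it almost surely.
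We write $\E^*$ for the average over resamples of the current batch and put $L^*(\theta)=\sum_{m}\ell_\theta(X_m^*)$.

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

\emph{The likelihood.}
Fix $t$, write $M=M_t$, and let $\xi^*=N^{1/2}M^{-1}\sum_m\psi(X_m^*)$.
The symbol $o_P$ refers to the joint law of the data and the resample.
The bootstrap central limit theorem for means with finite variance \citep{BickelFreedman1981} says that the conditional law of $\xi^*-\xi_t$ converges weakly, in probability, to $\Norm(0,I/c_t)$.
In particular, $\xi^*$ is tight.

We also have $\|L^*/M-\lambda_1\|=o_P(1)$.
To see this, approximate the random function $\ell_\cdot(X)$ in mean by one taking finitely many values.
Each $X_m^*$ has law $P_\circ$, so the same error bound holds for the resample average, and Chebyshev's inequality handles the finitely many values.
Taylor's theorem now gives, uniformly over $u\in N^{1/2}\Theta$,
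\[
L^*(N^{-1/2}u)=\frac MN\big\{u^\top\xi^*+N\lambda_1(N^{-1/2}u)+o_P(1)|u|^2\big\}.
\]
The middle term converges to $-|u|^2/2$ locally uniformly, and it is at most $-\gamma|u|^2$ by \eqref{eq:quad}.
Hence the likelihood $\exp L^*(N^{-1/2}u)$, extended by zero outside $N^{1/2}\Theta$, differs from
\[
\phi(u)=\exp\{c_t(u^\top\xi^*-|u|^2/2)\}
\]
by $o_P(1)$, both uniformly and in $L^1(du)$.

\emph{The posterior.}
We use induction on $t$.
The claim for one resample is that the posterior of $u$ is within $o_P(1)$, in total variation, of the product over coordinates of
\begin{equation}\label{eq:component}
\Norm\big((1-k_t)\mu_{t-1}+k_t\xi^*,\ k_t/c_t\big),
\end{equation}
where $\mu_0=0$.
For $t=1$, this follows from the $L^1$ approximation, since the prior density is bounded, continuous, and positive.
For $t\ge2$, use the uniform approximation and the induction hypothesis.
As $\sup\phi$ is tight, the unnormalized posterior is within $o_P(1)$ of $\phi$ times $\bigotimes_d\Norm(\mu_{t-1,d},v_{t-1,d})$.
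The mass of the latter measure is bounded away from zero in probability, because $\xi^*$ and $\mu_{t-1}$ are tight.
Normalizing gives \eqref{eq:component}.

Total variation distance is bounded and convex, so the error remains $o_P(1)$ after applying $\E^*$.
Convolution with a fixed nondegenerate Gaussian turns weak convergence into convergence in total variation.
Therefore the average of \eqref{eq:component} is within $o_P(1)$ of the Gaussian with mean $\mu_t$ and variance $k_t/c_t+\rho k_t^2/c_t=v_t$ in each coordinate.

\emph{Part (a).}
Put $x_t=cv_t$ and $z_t=1/\nu_t$.
Then $x_1=1+\rho$, $k_{t+1}=x_t/(1+x_t)$, and
\[
x_{t+1}=k_{t+1}+\rho k_{t+1}^2=x_t+\frac{x_t^2(\rho-1-x_t)}{(1+x_t)^2}.
\]
This map is increasing, so $x_t$ decreases to the largest fixed point, $\max(\rho-1,0)$.
If $\rho>1$, then $k_t\to k=1-1/\rho$, and hence $z_t\to k/(2-k)=(\rho-1)/(\rho+1)$.

If $\rho\le1$, then $x_{t+1}^{-1}-x_t^{-1}\to1-\rho$.
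If $\rho=1$, then also $x_{t+1}^{-2}-x_t^{-2}\to2$.
These limits give the stated rates for $x_t$, and they show that $k_{t-1}/k_t=1+\{1-\rho+o(1)\}k_t$.
Consequently,
\[
\frac{z_t}{k_t}=\big[1-\{1+\rho+o(1)\}k_t\big]\frac{z_{t-1}}{k_{t-1}}+k_t .
\]
Since $k_t\to0$ and $\sum k_t=\infty$, it follows that $z_t/k_t\to1/(1+\rho)$.
With $k_t\sim x_t$, this gives the rates for $\nu_t$.

\emph{Parts (b) and (c).}
For $t\ge2$ we have $k_t/c_t=(1-k_t)v_{t-1}$, so
\[
v_t=(1-k_t)v_{t-1}+\rho k_t^2/c_t=(1-k_t)(1+\rho k_t)v_{t-1}.
\]
The first expression gives (c) by induction.
Now suppose $v_t\to0$.
If $\rho>1$, then $v_t<v_{t-1}$ infinitely often, and at such times $k_t>1-1/\rho$.
The claim follows from $\nu_t\le k_t^{-2}$.
If $\rho=1$, then $v_t=(1-k_t^2)v_{t-1}$, so $\sum k_t^2=\infty$.
On the other hand,
\[
k_t^2\le z_t-z_{t-1}+2k_tz_{t-1}\le z_t-z_{t-1}+k_t^2/2+2z_{t-1}^2 .
\]
Summing and using $z_t\le1$ gives $\sum z_t^2=\infty$. \qed

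\subsection{Two lemmas for fixed batch size}\label{app:lemmas}

From now on, constants may depend on $N$, $M$, the model, and $P_\circ$, but not on the prior or on $t$.
Let $y_t$ be the log density of $\Pi_t$, and put
\[
\beta_t=\max_i b(X_{ti}),\qquad \Lambda_t(\theta)=\log\Big\{N^{-1}\sum_ie^{\ell_\theta(X_{ti})}\Big\}.
\]
The update \eqref{eq:update} reads $y_t=y_{t-1}+g_t$, where
\[
g_t(\theta)=\log\E^*\{e^{L^*(\theta)}/Z\},\qquad Z=\int e^{L^*}d\Pi_{t-1}.
\]
Replacing $Z$ by $1$ turns $g_t$ into $M\Lambda_t$.
Let $\E^\theta$ and $\cov^\theta$ refer to the law on resamples with weights proportional to $e^{L^*(\theta)}/Z$.
Then
\begin{equation}\label{eq:derivs}
\nabla g_t(\theta)=\E^\theta\nabla L^*(\theta),\qquad
\nabla^2g_t(\theta)=\E^\theta\nabla^2L^*(\theta)+\cov^\theta\nabla L^*(\theta).
\end{equation}
In particular, $\|g_t\|+\|\Lambda_t\|\le C\beta_t^2$.

We need three estimates.
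For $K\ge1$, let $r_t(K)=C\beta_t^2\ind(\beta_t>K)$, whose mean $r(K)$ tends to zero as $K\to\infty$.
If $\beta_t\le K$, then $C_K^{-1}\le Z\le C_K$ and $|Z-1|\le C_K\int|\theta|\,d\Pi_{t-1}$.
Replacing $Z$ by $1$ then changes the law in \eqref{eq:derivs} by at most $C_K(|m_{t-1}|+\sigma_{t-1})$ in total variation.
Hence
\begin{equation}\label{eq:compare}
\|g_t-M\Lambda_t\|\le C_K(|m_{t-1}|+\sigma_{t-1})+r_t(K).
\end{equation}

Next, $|L^*(\theta)-L^*(m_{t-1})|\le M\beta_t|\theta-m_{t-1}|$ implies $\log Z\le L^*(m_{t-1})+C_K\sigma_{t-1}+r_t(K)$.
Jensen's inequality gives $g_t(0)\ge-\E^*\log Z$.
So by \eqref{eq:quad},
\begin{equation}\label{eq:gain}
g_t(0)\ge\gamma|m_{t-1}|^2-C_K\sigma_{t-1}-r_t(K)+\zeta_t ,
\end{equation}
where the $\zeta_t=M\lambda_1(m_{t-1})-\E^*L^*(m_{t-1})$ are martingale differences with conditional variances at most $C$.

Finally, $e^{y_t}$ integrates to one.
Integrating it over a ball of radius proportional to $1/(1+\|y_t\|)$ shows that, for each interior point $\theta$,
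\begin{equation}\label{eq:cap}
y_t(\theta)\le C_\theta+D\log(1+\|y_t\|).
\end{equation}

The first lemma says that a small average spread determines the whole log density, up to a small multiple of $t$.
For $0\le n\le t$ with $t\ge1$, put $f_{n,t}=M\{n\lambda_1+(t-n)\lambda_N\}/t$.

\begin{lemma}\label{lem:track}
For every $\eta>0$ there is $\epsilon>0$, not depending on the prior, such that the implication
\begin{equation}\label{eq:implication}
\sum_{s=n}^{t-1}\sigma_s\le\epsilon t\quad\Longrightarrow\quad
\|y_t/t-f_{n,t}\|\le\eta\ \text{ and }\ y_t(0)\ge-\eta t
\end{equation}
holds in the following two senses.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With $n=0$, it almost surely holds for all sufficiently large $t$.
\item Suppose the recursion is started at time $n$ from a log density with $\|y_n/n-M\lambda_1\|\le\epsilon$.
Then it holds for all $t\ge n$ with probability tending to one as $n\to\infty$, uniformly over such $y_n$.
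\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), $o(t)$ has its almost sure meaning.
In case (ii), it denotes a term $W_t$ such that $\sup_{t\ge n}|W_t|/t\to0$ in probability as $n\to\infty$, uniformly over $y_n$.
In both cases, the sums over $n<s\le t$ of $\Lambda_s-\lambda_N$ (in seminorm), of $r_s(K)-r(K)$, and of $\beta_s^2-\E\beta_s^2$ are $o(t)$ by the strong law.
So is the sum of the $\zeta_s$, by the martingale strong law and the H\'ajek--R\'enyi inequality.
Since $\|y_t\|\le\|y_n\|+C\sum\beta_s^2$, \eqref{eq:cap} gives $y_t(0)\le o(t)$.

In both cases the starting point satisfies
\[
\|y_n-nM\lambda_1\|\le\epsilon t+o(t),\qquad y_n(0)\ge-C\epsilon t-o(t).
\]
This is trivial in case (i).
In case (ii), $\lambda_1\le0$ gives $\max y_n\le y_n(0)+C\epsilon n$, while $\max y_n\ge-\log\operatorname{vol}(\Theta)$.

Suppose the premise of \eqref{eq:implication} holds.
Summing \eqref{eq:gain} at truncation level $K'$ gives
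\[
o(t)\ge y_t(0)\ge\gamma\sum_{s=n}^{t-1}|m_s|^2-\alpha t-o(t),\qquad \alpha=(C+C_{K'})\epsilon+r(K').
\]
Thus $y_t(0)\ge-\alpha t-o(t)$, and $\sum|m_s|\le(\alpha/\gamma)^{1/2}t+o(t)$ by the Cauchy--Schwarz inequality.
Summing \eqref{eq:compare} at level $K$ now gives
\[
\|y_t-tf_{n,t}\|\le\big[\epsilon+C_K\{(\alpha/\gamma)^{1/2}+\epsilon\}+r(K)\big]t+o(t).
\]
Choose $K$, then $K'$, then $\epsilon$, so that $\alpha$ and the bracket are both below $\eta/2$.
\end{proof}

The second lemma is a converse: a log density of this shape has small spread.

\begin{lemma}\label{lem:shape}
If $N$ is stable, there is $\eta_0>0$ with the following property.
Whenever $\|y_t/t-f_{n,t}\|\le\eta_0$, the function $y_t$ has a unique maximizer $\hat\theta_t$, which is an interior point, and
\[
|\hat\theta_t|\le C|\nabla y_t(0)|/t,\qquad
y_t(\theta)\le y_t(\hat\theta_t)-\gamma t|\theta-\hat\theta_t|^2,\qquad
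e^{y_t(\hat\theta_t)}\le Ct^{D/2}.
\]
In particular, $\sigma_t\le Ct^{-1/2}$.
\end{lemma}

\begin{proof}
Stability gives $R,\gamma_0>0$ such that the ball $\{|\theta|\le2R\}$ lies in $\Theta$, $\nabla^2f\preceq-2\gamma_0\Id$ on that ball, and $f\le-2\gamma_0|\theta|^2$ on $\Theta$, for both $f=M\lambda_1$ and $f=M\lambda_N$.
The convex combination $f_{n,t}$ inherits these bounds.
Take $\eta_0=\gamma_0\min(1,R)$.
Then $\nabla^2y_t\preceq-\gamma_0t\,\Id$ on the ball, and $y_t(\theta)\le y_t(0)-\gamma_0t|\theta|^2$ for $|\theta|\ge R$.
So the maximizer is unique and satisfies $|\hat\theta_t|<R$.
Strong concavity gives the first claimed inequality, and the second on the ball.
Off the ball, the second follows from $|\theta-\hat\theta_t|\le2|\theta|$.
For the third, integrate $y_t(\theta)\ge y_t(\hat\theta_t)-Ct|\theta-\hat\theta_t|^2$, after exponentiating, over $|\theta-\hat\theta_t|\le Rt^{-1/2}$.
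\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

Write $S_t=\sum_{s<t}\sigma_s$.
If $S_t>\epsilon t$ for all large $t$, the procedure stalls at level $\epsilon^2$ by the Cauchy--Schwarz inequality.

\emph{Part (a).}
By continuity, $\lambda_N(\theta_1)>0$ at some interior point $\theta_1$.
Choose $\eta$ with $(1+|\theta_1|)\eta<M\lambda_N(\theta_1)/2$, and take $\epsilon$ from Lemma~\ref{lem:track}.
Almost surely, at every large $t$ with $S_t\le\epsilon t$,
\[
y_t(\theta_1)\ge y_t(0)+t\{M\lambda_N(\theta_1)-\eta|\theta_1|\}\ge tM\lambda_N(\theta_1)/2 .
\]
But $y_t(\theta_1)\le O(\log t)$ by \eqref{eq:cap}.
Hence $S_t>\epsilon t$ for all large $t$.

\emph{The dichotomy in (b).}
Take $\epsilon$ from Lemma~\ref{lem:track} with $\eta=\eta_0$, and suppose that $S_t\le\epsilon t$ infinitely often.
At any sufficiently large such $t$, the two lemmas give $\sigma_t\le Ct^{-1/2}\le\epsilon$, so $S_{t+1}\le\epsilon(t+1)$.
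By induction, $\sigma_t\le Ct^{-1/2}$ for all large $t$, and so $S_t=o(t)$.
Applying Lemma~\ref{lem:track}(i) along a sequence $\eta\downarrow0$ yields
\begin{equation}\label{eq:limit}
\|y_t/t-M\lambda_N\|\to0 .
\end{equation}
By Lemma~\ref{lem:shape}, $\hat\theta_t\to0$ and $\Learn$ occurs.
In the remaining case the procedure stalls at level $\epsilon^2$, which excludes $\Learn$ because $\Theta$ is compact.
This proves the dichotomy, and it shows that \eqref{eq:limit} holds almost surely on $\Learn$.

\emph{The probability of $\Learn$.}
Suppose the state at a large time $n$ satisfies
\begin{equation}\label{eq:basin}
\|y_n/n-M\lambda_1\|\le\epsilon .
\end{equation}
The premise of \eqref{eq:implication} is trivially true at $t=n$.
So on the event in Lemma~\ref{lem:track}(ii), the same induction gives $\sigma_t\le Ct^{-1/2}$ for all $t\ge n$.
By the dichotomy, the conditional probability of $\Learn$ given such a state tends to one as $n\to\infty$, uniformly over the state.
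The standard posterior from $n_0$ observations satisfies \eqref{eq:basin} with $n=\lfloor n_0/M\rfloor$, with probability tending to one.
Since the recursion is time-homogeneous, this proves the claim about pilot samples.

For a general prior, it remains to show that \eqref{eq:basin} has positive probability for large $n$.
For $\delta\in(0,1)$, call batch $s$ \emph{homogeneous} if $\|\ell_\cdot(X_{si})-\ell_\cdot(X_{s1})\|\le\delta$ for all $i$.
Every resample of such a batch has $\|L^*-M\ell_\cdot(X_{s1})\|\le M\delta$.
So \eqref{eq:derivs} gives $\|g_s-M\ell_\cdot(X_{s1})\|\le C\delta$, whatever $\Pi_{s-1}$ is.
For large $n$, the event $\|n^{-1}\sum_{s\le n}\ell_\cdot(X_{s1})-\lambda_1\|\le\delta$ has positive probability.
By separability, each $\ell_\cdot(X_{s1})$ almost surely lies in the support of its own law.
Hence, given $X_{11},\dots,X_{n1}$, there is almost surely a positive probability that the first $n$ batches are all homogeneous.
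On the intersection of these two events, $\|y_n/n-M\lambda_1\|\le\|y_0\|/n+C\delta$.
This is at most $\epsilon$ for small $\delta$ and large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{app:clt}

\emph{The shape of $\Pi_t$.}
On $\Learn$ we have \eqref{eq:limit}, $\hat\theta_t\to0$, and $\nabla y_t(\hat\theta_t)=0$.
Taylor's theorem gives, for each $u$,
\[
y_t(\hat\theta_t+t^{-1/2}u)-y_t(\hat\theta_t)\to-\tfrac12Mu^\top Hu ,
\]
and the left side is at most $-\gamma|u|^2$ by Lemma~\ref{lem:shape}.
By dominated convergence, the law of $t^{1/2}(\vartheta-\hat\theta_t)$ under $\Pi_t$ tends to $\Norm(0,(MH)^{-1})$ in total variation and in its first two moments.
In particular, $m_t-\hat\theta_t=o(t^{-1/2})$.
The two almost sure assertions follow.

\emph{A recursion for the slope.}
Define
\[
G_t=\nabla y_t(0)/M,\qquad \delta_t=|G_t|/t+t^{-1/2},\qquad e_t=m_t-H^{-1}G_t/t .
\]
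On $\Learn$, \eqref{eq:limit} gives $G_t/t\to0$ and $0=\nabla y_t(\hat\theta_t)=MG_t-tM\{H+o(1)\}\hat\theta_t$.
Therefore
\begin{equation}\label{eq:small}
\delta_t\to0\quad\text{and}\quad e_t=o(\delta_t)\qquad\text{almost surely on }\Learn .
\end{equation}

Suppose that $\|y_t/t-M\lambda_N\|\le\eta_0$.
Since $|\hat\theta_t|\le C\delta_t$ and $t^{-1/2}\le\delta_t$, Lemma~\ref{lem:shape} gives
\begin{equation}\label{eq:moments}
\int|\theta|^je^{M|\theta|/\delta_t}\,\Pi_t(d\theta)\le C\delta_t^j\qquad(j=0,1,2).
\end{equation}
Consider batch $t+1$, and write $\beta=\beta_{t+1}$ and $U=\nabla L^*(0)$.
Let $\bar\psi_{t+1}$ and $\hat\Sigma_{t+1}$ be the empirical mean and covariance of its scores.
Over resamples, $U$ has mean $M\bar\psi_{t+1}$ and covariance $M\hat\Sigma_{t+1}$.
We have $|U|\le M\beta$ and
\[
|e^{L^*(\theta)}-1-U^\top\theta|\le C\beta^2|\theta|^2e^{M\beta|\theta|}.
\]
If $\beta\delta_t\le1$, then \eqref{eq:moments} and Jensen's inequality give $\gamma\le Z\le C$ and $1/Z=1-U^\top m_t+O(\beta^2\delta_t^2)$.
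Hence, by \eqref{eq:derivs},
\[
\nabla g_{t+1}(0)=\E^*U+\frac{\cov^*(U,1/Z)}{\E^*(1/Z)}
=M\bar\psi_{t+1}-M\hat\Sigma_{t+1}m_t+O(\beta^3\delta_t^2).
\]
If $\beta\delta_t>1$, the same formula holds, because the remainder is at most $C(\beta+\beta^2\delta_t)\le C\beta^3\delta_t^2$.

Let $A=\kappa IH^{-1}=\diag(a_d)$, where $a_d=\kappa\rho_d/(1-\kappa\rho_d)\ge0$.
We have shown that
\begin{equation}\label{eq:sa}
G_{t+1}=(\Id-A/t)G_t+\bar\psi_{t+1}+Q_{t+1}+R_{t+1},
\end{equation}
where $Q_{t+1}=(\kappa I-\hat\Sigma_{t+1})m_t$ is a martingale difference and
\[
|R_{t+1}|\le C(|e_t|+\beta_{t+1}^3\delta_t^2)\qquad\text{whenever }\|y_t/t-M\lambda_N\|\le\eta_0 .
\]

\emph{The last two terms are negligible.}
Fix $\eta\in(0,1)$ and an integer $t_0>\max_da_d$.
Let $\chi_t$ be the indicator that
\[
\|y_s/s-M\lambda_N\|\le\eta_0,\qquad\delta_s\le\eta,\qquad|e_s|\le\eta\delta_s\qquad\text{for all }t_0\le s\le t.
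\]
It depends only on the first $t$ batches.
Put
\[
\Phi_{s,t}=\prod_{j=s}^{t-1}(\Id-A/j),\qquad \tilde G_t=\sum_{s=t_0+1}^t\Phi_{s,t}\bar\psi_s,\qquad h_t=\E(\chi_t|G_t|).
\]
The matrices $\Phi_{s,t}$ are diagonal with entries in $(0,1]$.
When $\chi_s=1$, we have $|m_s|\le C\eta$ by \eqref{eq:moments}.
Since $\E\beta_1^4<\infty$, it follows that
\[
\E(\chi_s|Q_{s+1}|^2)\le C\eta^2,\qquad \E(\chi_s|R_{s+1}|)\le C\eta(h_s/s+s^{-1/2}).
\]
Now solve \eqref{eq:sa} from time $t_0$.
When $\chi_t=1$, we have $|G_{t_0}|\le t_0$, and we may multiply each $Q_{s+1}$ and $R_{s+1}$ by $\chi_s$.
Orthogonality of the martingale differences $\chi_sQ_{s+1}$ then gives
\begin{equation}\label{eq:error}
\E(\chi_t|G_t-\tilde G_t|)\le t_0+C_1\eta t^{1/2}+C_1\eta\sum_{s=t_0}^{t-1}\frac{h_s}{s},
\qquad \E|\tilde G_t|\le C_1t^{1/2},
\end{equation}
where $C_1$ does not depend on $\eta$ or $t_0$.

Take $\eta\le1/(4C_1)$.
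Adding the two inequalities and using induction shows that $h_t/t^{1/2}$ is bounded.
Its upper limit $\bar h$ then satisfies $\bar h\le2C_1+\bar h/2$, so $\bar h\le4C_1$.
Substituting in \eqref{eq:error},
\[
\limsup_{t\to\infty}t^{-1/2}\,\E(\chi_t|G_t-\tilde G_t|)\le C\eta .
\]
By \eqref{eq:small}, the probability that $\Learn$ occurs while some $\chi_t$ vanishes tends to zero as $t_0\to\infty$.
Changing $t_0$ changes $\tilde G_t$ by a term that is bounded in $t$.
As $\eta$ is arbitrary, $\ind_{\Learn}\,t^{-1/2}(G_t-\tilde G_t)\to0$ in probability.

\emph{The limit.}
The $d$th entry of $\Phi_{s,t}$ is $(s/t)^{a_d}\{1+O(1/s)\}$, and the $\bar\psi_s$ are i.i.d.\ with mean zero and covariance $I/N$.
By Lindeberg's theorem, $(N/t)^{1/2}\tilde G_t$ converges to a centered Gaussian with independent coordinates of variance $\rho_d/(1+2a_d)$.
Any finite number of terms is negligible, so the same limit holds given any event of positive probability that depends on finitely many batches.
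Such events approximate $\Learn$ in probability, so the limit also holds given $\Learn$.

By \eqref{eq:small}, $(Nt)^{1/2}m_t=H^{-1}(N/t)^{1/2}\tilde G_t+o_P(1)$ given $\Learn$.
The limiting variance in coordinate $d$ is
\[
\frac{\rho_d}{(1+2a_d)(1-\kappa\rho_d)^2}=\frac{\rho_d}{1-\kappa^2\rho_d^2},
\]
which is \eqref{eq:clt} in principal coordinates. \qed

\subsection{Proof of Corollary~\ref{cor}}

Under \eqref{eq:central}, Jensen's inequality gives $\lambda_N\le0$ for every $N$.
Equality at $\theta$ forces $\ell_\theta(X)=0$ almost surely, and hence $\theta=0$.
Since $0$ maximizes every $\lambda_N$, we have $J\succeq(1-1/N)I$ for all $N$.
Thus $J\succeq I$ and $H\succeq I/N$, so every $N$ is stable.

Suppose instead that $\E e^{\ell_\theta(X)}>1$ for some $\theta$.
The variable $\Lambda_1(\theta)-N^{-1}\sum_i\ell_\theta(X_{1i})$ is nonnegative.
The strong law and Fatou's lemma therefore give $\liminf_N\lambda_N(\theta)\ge\log\E e^{\ell_\theta(X)}>0$, and Theorem~\ref{thm:main}(a) applies for all large $N$.

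In a correct model, \eqref{eq:central} holds with equality.
Part~(b) follows from Theorem~\ref{thm:main}, since $H=J/N$ and $N(1-\kappa^2)=2-1/N$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

We return to the original coordinates and start with a standard comparison.
Let a random variable $K$ on $\{0,\dots,M\}$ have mass function $f(k)=\binom Mk w_k$, where $(w_k)$ is positive and log-concave, and put $q=\E K/M$.
Then
\begin{equation}\label{eq:ulc}
\var K\le Mq(1-q).
\end{equation}
Indeed, let $f_0$ be the binomial mass function with the same mean.
The ratio $f/f_0$ is log-concave, so $\{f\ge f_0\}$ is an interval $[k_1,k_2]$ of integers.
Hence $\sum_k(k-k_1)(k-k_2)\{f(k)-f_0(k)\}\le0$, which is \eqref{eq:ulc}.

Suppose a batch has at most two distinct values, and let $K$ count the copies of one value in a resample.
Then $L^*(\theta)$ is affine in $K$, so $Z$ is log-convex in $K$.
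Under $\E^\theta$, either $K$ is constant or its law has the form above.
In both cases \eqref{eq:ulc} holds.

In the Bernoulli model, let $K$ count the ones.
By \eqref{eq:derivs} and \eqref{eq:ulc},
\[
g_t''(\theta)=\frac{\var^\theta K}{\theta^2(1-\theta)^2}-\frac{Mq}{\theta^2}-\frac{M(1-q)}{(1-\theta)^2}
\le-\frac{M(q-\theta)^2}{\theta^2(1-\theta)^2}\le0 .
\]
A positive fraction of the batches consist entirely of ones, and for these $g_t''\le-M$.
Every $N$ is stable by Corollary~\ref{cor}.

In the Gaussian model with $N=2$, put $\Delta_t=V^{-1}(X_{t1}-X_{t2})$, so that $\E\Delta_t\Delta_t^\top=2I$.
Then, for all $\theta$,
\[
\nabla^2g_t(\theta)=(\var^\theta K)\,\Delta_t\Delta_t^\top-MJ\preceq M(\Delta_t\Delta_t^\top/4-J),
\]
and the right side has mean $-MH$.
The same bound with $Z=1$ gives $\nabla^2\lambda_2\preceq-H$ on $\Theta$.
So $N=2$ is stable if $\mis<1/3$.

In both stable cases, the strong law gives $\nabla^2y_t\preceq-\gamma t\,\Id$ on $\Theta$ for all large $t$, almost surely.
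A density on a convex set with this property has covariance at most $(\gamma t)^{-1}\Id$ \citep{BrascampLieb1976}.
Thus the procedure does not stall, and $\Pr(\Learn)=1$ by Theorem~\ref{thm:main}(b).
The case $\mis>1/3$ follows from Theorem~\ref{thm:main}(a). \qed

\end{document}
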